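# The negative mass needed for efficient estimation of distributions with conditionally independent components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $k\ge2$ random vectors in $[0,1]^p$ are conditionally independent given a covariate in $[0,1]^d$, with densities that are $\beta$-Hölder and bounded away from zero. We ask whether one estimator of the joint distribution can attain the efficiency bound uniformly for the expectations of all functions bounded by one. For probability measures the threshold is $\beta^*=d/2+p(d-4)_+/(2d+4)$. Above it, a plug-in estimator attains the bound. Below it, no probability measure has asymptotically smaller maximal excess risk than the empirical distribution. For $d/4<\beta<d/2$ we find the exact asymptotic minimax excess risk of signed measures with negative mass at most $\nu$. It vanishes if and only if $\nu\ge k-1$, and it equals $(1-\nu)_+^2$ for $k=2$. For large $\nu$, its supremum over $k$ is $e^{-\pi\sqrt\nu}$ up to polynomial factors.

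**Keywords:** plug-in estimator, signed measure, minimax regret, Hoeffding decomposition, saturation

**AMS Subject Classifications:** Primary: 62G05; Secondary: 62G20, 62C20

## 1. Introduction

An estimator $\hat P$ of a distribution $P$ provides an estimator $\hat Pf=\int f\,d\hat P$ of every expectation $Pf$. If $P$ has independent components, the product of the marginal empirical distributions of $n$ observations is an ideal choice. It is a probability measure, and for every $f$ with $|f|\le1$, its mean squared error times $n$ exceeds the efficiency bound by at most $1/n$.

Müller, Schick and Wefelmeyer (2011) developed a counterpart for conditional independence. They treat three real variables, two of which are independent given the third. They prove that a kernel plug-in estimator is efficient if the pair densities have two derivatives and $f$ satisfies certain bias conditions. Here we determine how far one can go, with any estimator whatsoever, towards the two properties of the product estimator.

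Let $W_1,\dots,W_n$ be independent copies of $W=(X,Y^1,\dots,Y^k)$, where $k\ge2$ and $Y^1,\dots,Y^k$ are independent given $X$. Put $K=\{1,\dots,k\}$, and let $Q_l$ integrate out $y^l$ with respect to the conditional law of $Y^l$ given $X$. The conditional Hoeffding decomposition of $f$ is
$$f=\sum_{S\subset K}f_S,\qquad f_S=\prod_{l\in S}(I-Q_l)\prod_{l\notin S}Q_l\,f .$$
Its terms are orthogonal given $X$. Our benchmark is
$$\sigma_P^2(f)=\operatorname{Var}f_\emptyset(X)+\sum_{l\in K}Pf_{\{l\}}^2 .$$
For $k=2$ this is the efficiency bound of Müller et al. (2011), and their tangent space calculation extends directly to general $k$. For a model $\mathcal P$, define the *regret* of $\hat P$ as
$$\operatorname{Reg}(\hat P)=\sup_{P\in\mathcal P}\ \sup_{|f|\le1}\big\{nE_P(\hat Pf-Pf)^2-\sigma_P^2(f)\big\}.$$
The supremum over measurable $f$ is outside the expectation. Thus $\hat P$ is computed first, and it must then serve whichever function is of interest. The regret is nonnegative. For the empirical distribution the expression in braces is $\sum_{|S|\ge2}Pf_S^2\le1$.

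We allow $\hat P$ to be a signed measure of total mass one, as it may be after a one-step correction or with higher-order kernels. Let $R_n(\nu)$ be the infimum of the regret over all such estimators whose negative part has mass at most $\nu$. Probability measures correspond to $\nu=0$.

Take $X\in[0,1]^d$ and $Y^l\in[0,1]^p$, with densities that lie in a $\beta$-Hölder ball and are bounded away from zero. Put
$$\beta^*=\frac d2+\frac{p\,(d-4)_+}{2d+4}.$$
We obtain the limits in Table 1, where $e_k(\nu)$ is the value of the finite linear program (2.1).

**Table 1.** The limit of $R_n(\nu)$.

| smoothness | $\nu=0$ | $\nu>0$ |
|---|---|---|
| $d/4<\beta<d/2$ | $1$ | $e_k(\nu)^2$ |
| $d/2<\beta<\beta^*$ (only for $d\ge5$) | $1$ | $0$ |
| $\beta>\beta^*$ | $0$ | $0$ |

In the first row, uniform efficiency is possible, but it requires negative mass $k-1$. In the second row, arbitrarily little negative mass changes the limiting regret from that of the empirical distribution to zero.

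Several earlier results are related. Bickel and Ritov (2003) showed that a density estimator cannot both attain the minimax rate and be efficient for the expectations of all uniformly bounded functions. We ask for no density estimate and admit discrete measures, so our obstruction is a different one.

The exponent $d/4$ is known from root-$n$ estimation of a single bilinear functional; see Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). Our signed estimator combines undersmoothing with a bias of product form, as in Newey and Robins (2017). Least squares weights on very small cells, and the exponent $d/2$, appear in Holzmann and Meister (2024).

The special role of dimension four is known for matching estimators, whose bias can have order $n^{-2/d}$; see Abadie and Imbens (2006) and Jin (2026). It reflects the saturation of positive linear operators (Korovkin 1960). Our lower bound adapts Korovkin's quadratic test function to arbitrary, nonlinear estimators. To our knowledge, the threshold $\beta^*$ and the exact exchange between negative mass and risk are new.

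Section 2 describes the estimators and states the results. The lower bounds are proved in Section 3. Section 4 studies $e_k(\nu)$ and discusses the scope of the results. Section 5 contains two lemmas and the proofs of the upper bounds.

## 2. Regret of plug-in estimators

Fix integers $d,p\ge1$ and $k\ge2$, and numbers $\beta>0$ and $L>1$. Put $D=d+p$ and $s=\lceil\beta\rceil-1$. For vectors, $|\cdot|$ is the maximum norm. For measures, $\|\cdot\|$ is the total variation norm. The Hölder norm $\|g\|_\beta$ is the largest supremum norm of a derivative of order at most $s$, plus the largest $(\beta-s)$-Hölder constant of a derivative of order $s$.

The model $\mathcal P$ consists of the distributions on $[0,1]^{d+kp}$ with density $m(x)\prod_lq_l(y^l|x)$, where the density $m$ and the conditional densities $q_l$ are at least $1/L$ and have Hölder norm at most $L$. The norm of $q_l$ refers to $(x,y)$ jointly.

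For real weights $w=(w_A)_{A\subset K}$ put $c_S=\sum_{A\supset S}w_A$. Call $w$ *balanced* if $c_S=1$ whenever $|S|\le1$. Define
$$e_k(\nu)=\min\Big\{\max_{|S|\ge2}|c_S|:\ w\text{ balanced},\ \sum_A(-w_A)_+\le\nu\Big\}.\tag{2.1}$$
The feasible set is compact and contains the unit mass at $K$.

Our estimators use the first $N$ observations and estimators $\hat Q_i^l$ of the law of $Y^l$ given $X=X_i$. For $A\subset K$ we keep the components in $A$ and redistribute the others:
$$\hat P_A=\frac1N\sum_{i=1}^N\delta_{X_i}\otimes\bigotimes_{l\in A}\delta_{Y_i^l}\otimes\bigotimes_{l\notin A}\hat Q_i^l ,$$
with the factors in their natural order. Each component is treated in the same way, so we drop the index $l$ in the constructions.

All bandwidths are powers of $1/2$. A *$b$-cell* is a cube of the regular partition with side $b$. Let $h\asymp n^{-1/d}\log^2n$. For a subsample $J$ and a bandwidth $b$, the *least squares weights* $\Lambda_j(x)$, $j\in J$, are defined as follows. Fit a polynomial of degree at most $s$ to those pairs $(X_j,z_j)$ for which $X_j$ lies in the $b$-cell of $x$. Its value at $x$ is $\sum_j\Lambda_j(x)z_j$.

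**The signed estimators.** Take $N=n$, and compute $\Lambda_j$ from the whole sample with $b\asymp h\log n$. Let $(a_{ij})_j$ be the uniform distribution on the indices $j$ with $X_j$ in the $h$-cell of $X_i$. Set
$$\hat Q_i=\sum_j\Big(a_{ij}+\Lambda_j(X_i)-\sum_{j'}a_{ij'}\Lambda_j(X_{j'})\Big)\delta_{Y_j}.\tag{2.2}$$
We use $\sum_Aw_A\hat P_A$ with balanced $w$. If $\beta>d/2$, we can also use $\hat P_\emptyset$.

**The nonnegative estimator.** Suppose $\beta>\beta^*$. Reserve two subsamples $J_0,J_1$ of size $n'=\lfloor n/\log n\rfloor$, and let $N=n-2n'$. For $d\ge4$ we have
$$\kappa^*:=\frac{d+2}{d(D+2)}<\frac1d,\qquad \kappa^*(\beta^*-2)=\frac12-\frac2d .\tag{2.3}$$
In that case choose $\kappa<\kappa^*$ with $\kappa(\beta-2)>1/2-2/d$, and take
$$b_0\asymp(n^{-1}\log^2n)^{1/(2\beta+D)},\qquad b_1\asymp n^{-\kappa}.$$

Call $i\le N$ *active* if $X_i+[-h,h]^d$ lies in $[0,1]^d$ and, when $d\ge4$, in a single $b_0$-cell and a single $b_1$-cell. For inactive $i$ put $a_{ij}=\mathbf 1[i=j]$.

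For active $i$ consider the $N_i$ indices $j\le N$, $j\ne i$, with $|X_j-X_i|\le h$. Let $\bar z_i$ and $\Sigma_i$ be the mean and covariance matrix of the corresponding $z_{ij}=(X_j-X_i)/h$. Give these indices the local linear weights
$$a_{ij}=N_i^{-1}\big(1-\bar z_i^\top\Sigma_i^{-1}(z_{ij}-\bar z_i)\big),$$
and give all others weight zero. Then $\sum_ja_{ij}=1$ and $\sum_ja_{ij}(X_j-X_i)=0$. With $\varepsilon=1/\log n$, set
$$\hat Q_i=\delta_{Y_i}+(1-\varepsilon)\sum_ja_{ij}\big(1-\hat G_{ij}(Y_j)\big)(\delta_{Y_j}-\delta_{Y_i}),\tag{2.4}$$
and use $\hat P_\emptyset$.

The correction $\hat G_{ij}$ is zero if $d\le3$ or $i$ is inactive. To define it otherwise, let $H_b$ be the kernel of the orthogonal projection in $L_2([0,1]^p)$ onto the functions that are polynomials of degree at most $s$ on each $b$-cell. Let $\hat q_0$ and $\hat q_1$ be the estimator
$$\hat q(y|x)=\sum_{j\in J}\Lambda_j(x)H_b(y,Y_j)\tag{2.5}$$
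with $(J,b)=(J_0,b_0)$ and $(J_1,b_1)$, respectively. Write
$$\nabla_{ij}g(y)=g(y|X_j)-g(y|X_i)-(X_j-X_i)^\top\partial_xg(y|X_i)$$
for the Taylor remainder, and set
$$\hat G_{ij}(y)=\frac{\nabla_{ij}\hat q_1(y)}{\hat q_0(y|X_j)}-\frac{\nabla_{ij}\hat q_0(y)\,(\hat q_1-\hat q_0)(y|X_j)}{\hat q_0(y|X_j)^2}.\tag{2.6}$$

If any of our estimators is undefined or has more negative mass than permitted, we replace it by the empirical distribution.

**Theorem 2.1:** *Let $\nu\ge0$.*

*(a) If $\beta<d/2$, then $\liminf_nR_n(\nu)\ge e_k(\nu)^2$.*

*(b) If $\beta>d/4$, then $\limsup_nR_n(\nu)\le e_k(\nu)^2$.*

*(c) If $\beta>d/2$ and $\nu>0$, then $R_n(\nu)\to0$.*

**Theorem 2.2:** *If $\beta<\beta^*$, then $R_n(0)\to1$. If $\beta>\beta^*$, then $R_n(0)\to0$, and this is achieved by a probability measure under which $Y^1,\dots,Y^k$ are independent given $X$.*

**Theorem 2.3:** *We have $e_k(0)=1$ and $e_2(\nu)=(1-\nu)_+$. Moreover, $e_k(\nu)=0$ if and only if $\nu\ge k-1$. There are absolute constants $C$ and $\nu_0$ such that*
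$$C^{-1}\nu^{1/2}e^{-\pi\sqrt\nu}\le\sup_{k\ge2}e_k(\nu)^2\le C\nu\,e^{-\pi\sqrt\nu},\qquad\nu\ge\nu_0 .$$

**Remark 1:** For $d/4<\beta<d/2$, the negative mass required for exact efficiency grows linearly with the number of components. A small limiting regret $r>0$ can nevertheless be reached for every $k$ with negative mass $(1+o(1))\pi^{-2}\log^2(1/r)$, as $r\to0$. The constant $\pi^{-2}$ is sharp.

**Example 2.4** Let $k=2$ and $d=p=1$, the dimensions in Müller et al. (2011). A probability measure can be uniformly efficient for $\beta>1/2$, with no regularity of $f$. None can be for $\beta<1/2$. For $1/4<\beta<1/2$ the limiting regret is $(1-\nu)_+^2$.

**Example 2.5** For three components, $e_3(\nu)=\max\{1-\nu,(2-\nu)/3,0\}$. The lower bound follows from
$$-\nu\le w_\emptyset+w_{\{3\}}=c_{\{1,2\}}-1,\qquad-\nu\le w_\emptyset+w_K=\sum_{|S|=2}c_S-2 .$$
For the upper bound take $c_S=c\in[0,1]$ for $|S|=2$ and $c_K=(2c-1)_+$. The corresponding balanced weights have negative mass $\max\{1-c,2-3c\}$.

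## 3. Lower bounds for the regret

We treat two cases together:

- Case I: $\beta<d/2$ and $\nu\ge0$.
- Case II: $d/2\le\beta<\beta^*$ and $\nu=0$. Here $d\ge5$ and $\beta>2$.

Since $e_k(0)=1$ and $R_n(0)\le1$, these cases cover Theorem 2.1(a) and the first assertion of Theorem 2.2. The plan is to show that an estimator with small bias must put mass one close to the observed pairs $(X_i,Y_i^l)$, for each $l$. The overlaps of these $k$ sets then determine its risk.

It suffices to consider estimators $\hat P$ with negative mass at most $\nu$ and regret $r_n\le1$. They satisfy $\|\hat P\|\le1+2\nu$ and
$$nE_P(\hat Pf-Pf)^2\le2,\qquad P\in\mathcal P,\ |f|\le1 .\tag{3.1}$$
We shall twice use the following identity. If $f=\sum_E\zeta_E\mathbf 1_E$ for a finite partition and independent uniform signs $\zeta_E$, then
$$E_\zeta(\hat Pf-Pf)^2=\sum_E(\hat P(E)-P(E))^2 .\tag{3.2}$$

**Scales.** Let $b\asymp n^{-\kappa}$, and put
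$$\alpha=b^\beta/\log n,\qquad\lambda=nb^D+b^p\log^2n,\qquad\varrho=n^{-1/d}/\log n .$$
In Case I choose $1/d<\kappa<1/(2\beta)$, so that $b\le\varrho$ for large $n$. In Case II use (2.3) to choose $\kappa^*<\kappa<1/d$ with $\kappa(\beta-2)<1/2-2/d$. In Case II we then have, for some $t>0$,
$$b^2\big(\lambda+n^{-1/2}/\alpha\big)=O(n^{-2/d-t})=o(\varrho^2).\tag{3.3}$$
In both cases $\lambda$ and $n^{-1/2}/\alpha$ tend to zero at a polynomial rate. In Case II this follows from (3.3) and $b\ge n^{-1/d}$.

**The prior.** Fix a small $\eta>0$. Constants in $O$-terms may depend on $\eta$. Let $\phi$ be a smooth function with values in $[0,1]$ and compact support in $(0,1)^D$ that equals one on a set of volume at least $1-\eta$. Let $\psi$ be a smooth probability density on $[0,1]^p$ that vanishes for $y_1\le1-\eta$.

Let $\mathcal B$ be the collection of $b$-cells of $[0,1]^D$ contained in $\{y_1\le1-\eta\}$. Write $\phi_B$ for $\phi$ rescaled to $B\in\mathcal B$. The set on which some $\phi_B$ equals one has volume at least $1-2\eta-b$.

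Draw independent random functions $\chi_B(x)$, $B\in\mathcal B$, as follows.

- With probability $1/3$, the cell is *flat*, and $\chi_B$ is a uniform random sign.
- With probability $2/3$, $\chi_B(x)=\cos(x_t/b+\vartheta)$, with independent $t$ uniform on $\{1,\dots,d\}$ and $\vartheta$ uniform on $[0,2\pi]$.

Set $g=\sum_B\chi_B\phi_B$ and
$$q(y|x)=1+\alpha g(x,y)-\alpha\psi(y)\int g(x,y')\,dy' .$$
Derivatives of $g$ of order $j$ are $O(b^{-j})$. Hence $\|q-1\|_\beta=O(1/\log n)$. Take $m=1$, and let $q_1,\dots,q_k$ be independent copies of $q$. For large $n$ this is a prior on $\mathcal P$ with all $q_l\le2$. Write $\mathbb E$ for expectation over the prior and the data.

Fix a component $l$, and put $V_i=(X_i,Y_i^l)$. We identify subsets of $[0,1]^D$ with cylinders in the coordinates $(x,y^l)$. Define the random test functions
$$f^0=\sum_{B\text{ flat}}\chi_B\mathbf 1_B,\qquad f^1=f^0-\sum_{B\text{ not flat}}\chi_B\mathbf 1_B .$$
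Both are bounded by one and vanish where $\psi\ne0$. Since a squared cosine has mean $1/2$,
$$\mathbb E\,Pf^0=\frac\alpha3\sum_B\int\phi_B,\qquad\mathbb E\,Pf^1=0 .$$
By (3.1), $\mathbb E\,\hat Pf^0$ and $\mathbb E\,\hat Pf^1$ differ from these values by at most $(2/n)^{1/2}$. Also, $\mathbb E\,\hat Pf^u=\mathbb E\,\hat P\bar f^u$ for $u=0,1$, where $\bar f^u$ is the pointwise posterior mean of $f^u$.

**Posterior means.** Let $\Omega$ be the event that each $b$-cell of $[0,1]^d$ contains at most $2nb^d+\log^2n$ of the $X_i$, and each $B\in\mathcal B$ contains at most $\log n$ of the $V_i$. Binomial tail bounds show that $\Omega^c$ has probability $O(n^{-2})$.

Condition on the data and on all prior variables other than $\chi_B$. The observations in $B$ contribute the likelihood factor
$$\Pi_B=\prod_{V_i\in B}\big(1+\alpha\chi_B(X_i)\phi_B(V_i)\big).$$
The factor of any other observation involves $\chi_B$ only if $\psi(Y_i^l)>0$ and $X_i$ lies in the projection of $B$. It then does so through a term of order $\alpha b^p$. On $\Omega$, the conditional density of $\chi_B$ with respect to its prior is therefore proportional to $\Pi_B(1+O(\alpha\lambda))$. With $E_\chi$ denoting the prior mean, this gives
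$$\bar f^u(v)=\frac{E_\chi[f^u(v)\Pi_B]}{E_\chi\Pi_B}+O(\alpha\lambda),\qquad v\in B .\tag{3.4}$$
Here we averaged over the other prior variables, on which the ratio does not depend.

On $\Omega$ we have $E_\chi\Pi_B=1+O(\alpha\log n)$. Put $\Phi_B=\sum_i\phi_B(V_i)$. Expanding the product yields, uniformly,
$$\bar f^0(v)=\frac\alpha3\big(\Phi_B+o(1)\big),\qquad v\in B .\tag{3.5}$$

For $f^1$ we need the signs of all terms in the expansion. Let $I$ be a set of indices with $V_i\in B$, and let $v=(x,y)\in B$. By symmetry, $E_\chi[f^1(v)\prod_{i\in I}\chi_B(X_i)]$ vanishes if $|I|$ is even. If $|I|$ is odd, it is at least $\frac13-\frac23\cdot\frac12=0$. This is because the mean absolute value of a product of two or more of the cosines is at most $1/2$. For $I=\{i\}$ it equals
$$\frac1{3d}\sum_{t=1}^d\Big(1-\cos\frac{x_t-X_{it}}b\Big)\ge\frac{|x-X_i|^2}{9db^2}.$$
Thus (3.4) gives, on $\Omega$ and for large $n$,
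$$\bar f^1(x,y)\ge\frac\alpha{18db^2}\sum_i\phi_B(V_i)|x-X_i|^2-O(\alpha\lambda),\qquad(x,y)\in B .\tag{3.6}$$

**The location of the mass.** Let $B_i^l$ be the $b$-cell containing $(X_i,Y_i^l)$. Call $i$ *good* if the following conditions hold.

- For every $l$, the cell $B_i^l$ belongs to $\mathcal B$, its bump equals one at $(X_i,Y_i^l)$, and it contains no other $(X_j,Y_j^l)$.
- No other $X_j$ lies within distance $2\varrho$ of $X_i$.

A given index is bad with probability at most $2k(2\eta+b)+O(nb^D+n\varrho^d)=4k\eta+o(1)$. Let $U_l$ be the union of the cylinders $B_i^l$ over the good indices.

From (3.5), the value of $\mathbb E\,Pf^0$, and $n^{-1/2}=o(\alpha)$, we obtain
$$\Big|\mathbb E\sum_B\hat P(B)\Phi_B-1\Big|\le2\eta+o(1).$$
The event $\Omega^c$ contributes $O(1/n)$ here, since $\Phi_B\le n$. The good indices contribute exactly $\hat P(U_l)$ to the sum.

Let $M_B$ be the number of bad indices with $V_i\in B$. Counting single indices and pairs gives
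$$\mathbb E\sum_BM_B^2\le n(4k\eta+o(1))+2n^2b^D=n(4k\eta+o(1)).$$
By (3.1), (3.2) and $\sum_BP(B)^2\le2b^D=o(1/n)$, we also have $\mathbb E\sum_B\hat P(B)^2\le5/n$ for large $n$. The Cauchy–Schwarz inequality now bounds the contribution of the bad indices, and we arrive at
$$|\mathbb E\,\hat P(U_l)-1|\le\eta'+o(1),\qquad\eta'=2\eta+(20k\eta)^{1/2}.\tag{3.7}$$

**The cost of overlap.** Let $|S|\ge2$. Partition the sample space by the $b$-cells in the coordinates $(x,(y^l)_{l\in S})$, and take $f$ as in (3.2). Given $(X,Y^l)$, each cell has conditional probability at most $2b^p$, for any $l\in K$. Since $\sigma_P^2(f)\le\sum_lE[E(f|X,Y^l)^2]$, it follows that $E_\zeta\sigma_P^2(f)\le2kb^p$.

Let $T$ be any data-dependent union of at most $n$ cells. Then $P(T)\le2nb^D\to0$. The definition of the regret, (3.2) and the Cauchy–Schwarz inequality give
$$r_n+2kb^p\ge\mathbb E(\hat P(T)-P(T))^2\ge(\mathbb E\,\hat P(T))^2-o(1).\tag{3.8}$$

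**Conclusion in Case I.** Define
$$w_A=\mathbb E\,\hat P\Big(\bigcap_{l\in A}U_l\cap\bigcap_{l\notin A}U_l^c\Big).$$
These weights sum to one and have negative mass at most $\nu$. They satisfy $c_S=\mathbb E\,\hat P(\bigcap_{l\in S}U_l)$.

Since $b\le\varrho$, distinct good indices have their covariates in distinct $b$-cells. Hence $\bigcap_{l\in S}U_l$ is the union of the cells, in the coordinates $(x,(y^l)_{l\in S})$, that contain good observations. By (3.8), $c_S^2\le r_n+o(1)$ for $|S|\ge2$. By (3.7), $|c_{\{l\}}-1|\le\eta'+o(1)$.

Take a limit point of $w$ along a subsequence realizing $\liminf r_n$, and then a limit point as $\eta\to0$. The result is feasible in (2.1). Therefore $e_k(\nu)^2\le\liminf r_n$.

**Conclusion in Case II.** Let $U_l^*$ be the union, over good $i$, of the sets $B_i^l\cap\{|x-X_i|\le\varrho\}$. Since $\hat P$ is nonnegative, we may integrate (3.6) with respect to it. Using $\mathbb E\,\hat P\bar f^1\le(2/n)^{1/2}$ and (3.3), we find
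$$\mathbb E\,\hat P(U_l\setminus U_l^*)=O\big(\varrho^{-2}b^2(\lambda+n^{-1/2}/\alpha)+n^{-2}\big)=o(1).$$
By (3.7), $\mathbb E\,\hat P(U_1^*\cap U_2^*)\ge1-2\eta'-o(1)$.

The covariates of distinct good indices are more than $2\varrho$ apart. So $U_1^*\cap U_2^*$ is contained in the union $T$ of the cells in the coordinates $(x,y^1,y^2)$ that contain observations. Apply (3.8) and let $\eta\to0$. This gives $\liminf r_n\ge1$. $\square$

## 4. The constant $e_k(\nu)$ and discussion

We approximate the first-order Hoeffding projection by a signed average of operators that resample each component independently. Averages of this kind go back to work on $K$-convexity; see Pisier (1982). Our weights come from the sinc differentiation formula after a conformal change of variable (Stenger 1993). Related extremal problems for polynomials with bounded coefficients are studied by Borwein, Erdélyi and Kós (1999).

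**Proof of Theorem 2.3:** Nonnegative balanced weights must be concentrated at $K$, so $e_k(0)=1$. If $c_S=0$ for all $|S|\ge2$, downward induction gives $w_A=0$ for $|A|\ge2$. Then $w_{\{l\}}=1$ and $w_\emptyset=1-k$. Hence $e_k(\nu)=0$ exactly when $\nu\ge k-1$. For $k=2$, the balanced weights are $w_K=c$, $w_{\{1\}}=w_{\{2\}}=1-c$ and $w_\emptyset=c-1$. This gives $e_2(\nu)=(1-\nu)_+$.

For the upper bound let $\nu$ be large. Put $\tau=2\sqrt\nu$ and $t_j=\tanh^2(j\pi/\tau)$. The signed measure
$$\mu=\Big(1-\frac{\tau^2}6\Big)\delta_0+\frac{2\tau^2}{\pi^2}\sum_{j\ge1}\frac{(-1)^{j+1}}{j^2}\,\delta_{t_j}$$
on $[0,1]$ has total mass one and negative mass $\tau^2/6-1+\tau^2/12=\nu-1$.

For an integer $r\ge1$, consider $\tau\tanh^{2r}(u)/(u^2\sin\tau u)$ on the strip $|\operatorname{Im}u|\le\pi/4$, where $|\tanh u|\le1$. Its residues sum to $\mathbf 1[r=1]-\int t^r\mu(dt)$. Integrate over rectangles with vertical sides at $\pm(j+\frac12)\pi/\tau$, and let $j\to\infty$. The integrals over the vertical sides tend to zero. On the horizontal sides, $|\sin\tau u|\ge\sinh(\pi\tau/4)$. Hence
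$$\Big|\int t^r\mu(dt)-\mathbf 1[r=1]\Big|\le\epsilon:=\frac{4\tau}{\pi\sinh(\pi\tau/4)} .$$

Put $\mu'=\mu+(1-\int t\,d\mu)(\delta_1-\delta_0)$. Its negative mass is at most $\nu-1+\epsilon\le\nu$. Its moments of orders zero and one equal one, and all higher moments are at most $2\epsilon$ in absolute value. The weights
$$w_A=\int t^{|A|}(1-t)^{k-|A|}\mu'(dt)$$
have $c_S=\int t^{|S|}d\mu'$ and negative mass at most $\nu$. Thus $e_k(\nu)\le2\epsilon$ for all $k$, which proves the upper bound.

For the lower bound let $w$ attain (2.1), and now put $\mu=\sum_Aw_A\delta_{|A|/k}$. Then $\|\mu\|\le1+2\nu$ and
$$\int t^r\mu(dt)=k^{-r}\sum_{l_1,\dots,l_r}c_{\{l_1,\dots,l_r\}} .$$
This equals one for $r=0,1$. For $r\ge2$ its absolute value is at most $e_k(\nu)+1/k$.

Take $\tau=2\sqrt\nu+1$ and
$$F(t)=-\cos(\tau\operatorname{artanh}\sqrt t)=\sum_{r\ge0}F_rt^r .$$
The function $F$ is analytic in the unit disc. It is bounded there by $M=\cosh(\pi\tau/4)$, and by one on $[0,1)$. Its first coefficients are $F_0=-1$ and $F_1=\tau^2/2$. With $\theta=1-1/\tau$, Parseval's identity and the Cauchy–Schwarz inequality give $\sum_r|F_r|\theta^r\le M\sqrt\tau$. Consequently
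$$1+2\nu\ge\int F(\theta t)\mu(dt)\ge-1+2\nu+\sqrt\nu-(e_k(\nu)+1/k)M\sqrt\tau .$$
Letting $k\to\infty$ yields $\sup_ke_k(\nu)\ge(\sqrt\nu-2)/(M\sqrt\tau)$, which proves the lower bound. $\square$

Our lower bounds concern uniformity in $f$. The unfavourable functions oscillate and change with $n$, and we claim no cost of nonnegativity for a single function specified in advance. The number $k$ is fixed as $n\to\infty$, and the estimators use knowledge of $\beta$. Unlike Müller et al. (2011), we assume that all components have compact support. We do not determine the limit for $\nu=0$ at $\beta=\beta^*$, nor for $\nu>0$ at $\beta=d/2$ or $\beta\le d/4$.

## 5. Proofs of the upper bounds

All bounds in this section are uniform in $P\in\mathcal P$ and $|f|\le1$. The first lemma collects standard properties of least squares weights.

**Lemma 5.1:** *Let the subsample $J$ have size $n_J\le n$, and suppose $n_Jb^d/\log n\to\infty$. Outside an event of probability $O(n^{-2})$ determined by the covariates, every $b$-cell contains $\asymp n_Jb^d$ of the $X_j$, $j\in J$. Moreover, for derivatives $\partial^r$ in $x$ of order $r\le2$, taken inside the cells,*
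$$|\partial^r\Lambda_j(x)|\le Cb^{-r}/(n_Jb^d).\tag{5.1}$$
*Suppose also $\beta>2$, and let $\bar q$ be the mean of (2.5) given the covariates. Put $\omega=\log n/(n_Jb^D)$. For covariates as above,*
$$\|\partial^r(\bar q-q)\|_\infty\le Cb^{\beta-r},\tag{5.2}$$
*and, with conditional probability $1-O(n^{-2})$,*
$$\|\partial^r(\hat q-\bar q)\|_\infty\le Cb^{-r}(\omega^{1/2}+\omega).\tag{5.3}$$

**Proof of Lemma 5.1:** Rescale a cell to the unit cube and use an orthonormal basis of the polynomials. The expected Gram matrix, divided by $n_Jb^d$, has eigenvalues in $[1/L,L]$. By Bernstein's inequality and a union bound, all normalized Gram matrices are within $o(1)$ of their means with probability $1-O(n^{-2})$. This gives the counts and (5.1).

On each cell of $[0,1]^D$, the linear map $q\mapsto\bar q$ reproduces polynomials of degree at most $s$. Subtract the Taylor polynomial of $q$, and use (5.1) and $\int|H_b(y,y')|\,dy'\le C$. This gives (5.2).

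At a fixed point, $\hat q-\bar q$ is conditionally a sum of independent centered terms. Each term is $O(1/(n_Jb^D))$, and so is the total variance. On each cell, $\hat q-\bar q$ is a polynomial of bounded degree. It and its rescaled derivatives are therefore controlled by its values at a bounded number of interpolation points. Bernstein's inequality at these points gives (5.3). $\square$

For the second lemma, fix $X_1,\dots,X_N$, and let the $Y_j^l$ be independent with densities $q_l(\cdot|X_j)$. We impose two conditions.

**(A)** The $a_{ij}$ are nonrandom, nonnegative, have row sums one, and vanish if $|X_i-X_j|>h$. Their column sums $a_{+j}$ are bounded, and
$$\sum_j(a_{+j}-1)_++\sum_{i,j}a_{ij}^2=o(N).$$

**(B)** We have $\hat Q_i^l=\sum_ja_{ij}\delta_{Y_j^l}+\Delta_i^l$, where $\Delta_i^l$ depends only on $(Y_j^l)_j$ and $\|\Delta_i^l\|=o(1)$ uniformly. A change of $Y_j^l$ changes $\Delta_i^l$ by at most $\epsilon_{ij}$ in norm, for nonrandom $\epsilon_{ij}$ with $\max_j\sum_i\epsilon_{ij}=o(1)$.

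**Lemma 5.2:** *Assume (A) and (B), and put $v_S=N^{-1}\sum_iE(f_S^2|X=X_i)$. Then*
$$N\operatorname{Var}(\hat P_\emptyset f)\le\sum_lv_{\{l\}}+o(1),$$
*and, for fixed balanced $w$,*
$$N\operatorname{Var}\Big(\sum_Aw_A\hat P_Af\Big)=\sum_{S\ne\emptyset}c_S^2v_S+o(1).$$

**Proof of Lemma 5.2:** We use the Efron–Stein inequality (Boucheron, Lugosi and Massart 2013, Theorem 3.1). It bounds the variance of a function of independent variables by half the sum of the mean squared changes caused by resampling one variable at a time.

Let $\tilde P_A$ be $\hat P_A$ with all $\Delta_i^l$ set to zero. Expand the products in $\hat P_Af-\tilde P_Af$. Every term contains a factor $\Delta$. Now change $Y_j^l$. If the $l$th factor is a $\Delta$, its changes sum over $i$ to $o(1)$. Otherwise they sum to $O(1)$, and another factor has norm $o(1)$. The total change is thus $o(1/N)$, and $\operatorname{Var}(\hat P_Af-\tilde P_Af)=o(1/N)$.

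Next we show that
$$\operatorname{Var}(\tilde P_Af_S)=o(1/N)\qquad\text{if }|S|\ge2\text{ and }S\not\subset A .\tag{5.4}$$
Write $a_{ij}^l=\mathbf 1[i=j]$ for $l\in A$, and $a_{ij}^l=a_{ij}$ otherwise. For $l\in S$ choose $l'\in S\setminus\{l\}$ such that $l$ and $l'$ are not both in $A$. Resampling $Y_j^l$ changes $\tilde P_Af_S$ by
$$\frac1N\sum_i\sum_{j'}a_{ij'}^{l'}\,g_i(Y_{j'}^{l'}).$$
The random functions $g_i$ are independent of the $l'$th components. They satisfy $|g_i|\le Ca_{ij}^l$ and $\int g_i(y)q_{l'}(y|X_i)\,dy=0$.

If $l'\in A$, then $l\notin A$, and the change has second moment at most $CN^{-2}\sum_ia_{ij}^2$. If $l'\notin A$, put $\gamma_i^2=\sum_{j'}a_{ij'}^2$. By equicontinuity of $q_{l'}$, the inner sum has $L_2$-norm at most $Ca_{ij}^l(\gamma_i+o(1))$. Since the column sums are bounded, the change then has second moment at most $CN^{-2}\sum_ia_{ij}^l(\gamma_i^2+o(1))$. In both cases the sum over $j$ is $o(1/N)$ by (A). This proves (5.4).

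Up to a remainder with variance $o(1/N)$, we have shown that $\hat P_Af$ equals
$$\frac1N\sum_i\sum_{S\subset A}f_S(W_i)+\sum_{l\notin A}T_l,\qquad T_l=\frac1N\sum_{i,j}a_{ij}f_{\{l\}}(X_i,Y_j^l).$$
In a balanced combination, $T_l$ has coefficient $c_\emptyset-c_{\{l\}}=0$. Orthogonality of the $f_S$ now gives the second assertion.

For the first assertion, note that the $T_l$ are independent. The Cauchy–Schwarz inequality, (A) and equicontinuity give
$$N\operatorname{Var}T_l\le\frac1N\sum_ja_{+j}\sum_ia_{ij}\int f_{\{l\}}^2(X_i,y)q_l(y|X_j)\,dy\le v_{\{l\}}+o(1).\qquad\square$$

We apply the lemma conditionally on the $\sigma$-field $\mathcal F$ generated by all covariates and any reserved observations. Suppose $\Omega\in\mathcal F$ has probability $1-O(n^{-2})$. Suppose that, on $\Omega$, conditions (A) and (B) hold and the estimator is not replaced by the empirical distribution. Finally, suppose that
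$$E\Big[\mathbf 1_\Omega\Big(E(\hat Pf|\mathcal F)-\frac1N\sum_{i\le N}f_\emptyset(X_i)\Big)^2\Big]=o(1/n).\tag{5.5}$$
Since $N/n\to1$ and $\hat Pf$ is bounded, Lemma 5.2 then yields
$$\operatorname{Reg}(\hat P_\emptyset)=o(1)\qquad\text{or}\qquad\operatorname{Reg}\Big(\sum_Aw_A\hat P_A\Big)\le\max_{|S|\ge2}c_S^2+o(1),\tag{5.6}$$
according to which estimator $\hat P$ is used. Here we used $\sum_SPf_S^2\le1$.

**Proof of Theorem 2.1(b) and (c):** For $\nu=0$, part (b) is achieved by the empirical distribution. Let $\nu>0$, and use (2.2). Let $\Omega$ be the covariate event on which Lemma 5.1 holds for the bandwidths $h$ and $b$.

The matrix $(a_{ij})$ is doubly stochastic and has entries $o(1)$, so (A) holds. By (5.1), the correction to $a_{ij}$ in (2.2) is $O((h/b)/(nb^d))$. It vanishes unless $X_i$ and $X_j$ share a $b$-cell. Its absolute row and column sums are therefore $O(h/b)=o(1)$. This gives (B). It also shows that each $\hat P_A$ is within $o(1)$ of a probability measure in total variation.

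The weights in (2.2) reproduce, at $X_i$, polynomials of degree at most $s$. Thus $E(\hat Q_i^l|\mathcal F)$ has density $q_l(\cdot|X_i)+u_i^l$ with $|u_i^l|\le Cb^\beta$. If $\beta>d/2$, then $b^\beta=o(n^{-1/2})$. Conditional independence of the components gives (5.5) for $\hat P_\emptyset$, and (c) follows.

For a balanced combination, expand the conditional mean in the $u_i^l$. The term linear in $u_i^l$ has coefficient $\sum_{A\not\ni l}w_A=0$. The terms of higher order are $O(b^{2\beta})$, which is $o(n^{-1/2})$ if $\beta>d/4$. So (5.5) holds.

Now mix a minimizer of (2.1) with the unit mass at $K$, in proportions $1-t$ and $t$. The resulting weights are balanced, have negative mass less than $\nu$, and satisfy $|c_S|\le e_k(\nu)+t$ for $|S|\ge2$. For large $n$ the estimator obeys the mass constraint on $\Omega$. Apply (5.6) and let $t\to0$. $\square$

**Proof of Theorem 2.2 for $\beta>\beta^*$:** We use (2.4), and check in turn condition (A), nonnegativity and (B), and the bias condition (5.5).

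*Condition (A).* Apply Bernstein's inequality conditionally on each $X_i$, and use equicontinuity of $m$. With probability $1-O(n^{-2})$, the following hold uniformly.

- Each $X_j$ has at most $(1+o(1))N(2h)^dm(X_j)$ neighbours within distance $h$.
- For active $i$, we have $N_i=(1+o(1))N(2h)^dm(X_i)$, $\bar z_i=o(1)$ and $\Sigma_i=I/3+o(1)$.
- There are $o(N)$ inactive indices. For $d\ge4$ this uses $h/b_0+h/b_1\to0$.

The nonzero weights in active rows then equal $(1+o(1))/(N(2h)^dm(X_j))$. Hence $a_{+j}\le1+o(1)+\mathbf 1[j\text{ inactive}]$, and (A) follows.

*Nonnegativity and (B).* Let $d\ge4$. Lemma 5.1 gives, with probability $1-O(n^{-2})$ and for each component,
$$\|\partial^r(\hat q_0-q)\|_\infty\le Cb_0^{\beta-r},\qquad r\le2 .\tag{5.7}$$
In particular, $\hat q_0\ge1/(2L)$ and $|\nabla_{ij}\hat q_0|\le Ch^2$ whenever $i$ is active and $a_{ij}\ne0$. Applying the lemma to $\hat q_1$ as well, we obtain for these pairs
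$$|\hat G_{ij}|\le C\frac{h^2}{b_1^2}\Big(1+\frac{\log n}{n'b_1^D}\Big)\le\varepsilon\tag{5.8}$$
for large $n$. Indeed, the middle term decays polynomially, because $\kappa<1/d$ and $\kappa(D+2)<1+2/d$. For $d\le3$ the bound $|\hat G_{ij}|\le\varepsilon$ is trivial.

Let $\Omega$ be the intersection of the events used so far. For $d\ge4$, include the event that each $b_1$-cell contains $O(Nb_1^d)$ of $X_1,\dots,X_N$.

On $\Omega$, the coefficients of $\delta_{Y_j}-\delta_{Y_i}$ in (2.4) are nonnegative and sum to at most $1-\varepsilon^2$. So $\hat Q_i$ is a probability measure. Furthermore,
$$\Delta_i=-\sum_ja_{ij}\big(\varepsilon+(1-\varepsilon)\hat G_{ij}(Y_j)\big)(\delta_{Y_j}-\delta_{Y_i}).$$
Thus (B) holds, with $\|\Delta_i\|\le4\varepsilon$ and $\epsilon_{ij}=8\varepsilon(a_{ij}+\mathbf 1[i=j])$. The $X_i$ are almost surely distinct. Therefore $\hat P_\emptyset$, and also the empirical distribution, have conditionally independent components.

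*The bias.* Fix a component, and abbreviate $q^{(i)}=q(\cdot|X_i)$. The conditional mean of $\hat Q_i$ has density
$$q^{(i)}+(1-\varepsilon)\Big(u_i-q^{(i)}\!\int u_i\Big),\qquad u_i=\sum_ja_{ij}(1-\hat G_{ij})q^{(j)}-q^{(i)} .$$
This uses $a_{ii}=0$ for active $i$. For inactive $i$ we have $u_i=0$.

Replace these densities by the true ones, one component at a time. The difference in (5.5) becomes a sum of $k$ terms
$$Z_l=\frac1N\sum_i\int g_i^l(y)u_i^l(y)\,dy .$$
Here $g_i^l$ does not depend on the $l$th components of the reserved observations. It satisfies $|g_i^l|\le2$ whenever the $\hat Q_i^{l'}$, $l'\ne l$, are probability measures.

For $d\le3$, reproduction of linear functions gives $|u_i|\le Ch^{\min(\beta,2)}=o(n^{-1/2})$, and (5.5) follows.

Now let $d\ge4$. Reproduction of linear functions gives
$$u_i=\sum_ja_{ij}q^{(j)}\Big(\frac{\nabla_{ij}q}{q^{(j)}}-\hat G_{ij}\Big).$$
Condition on all variables generating $\mathcal F$ except $(Y_j^l)_{j\in J_1}$. We may enlarge $\Omega$ by dropping the one requirement that involves these variables, namely (5.3) for $\hat q_1$ in component $l$. On the enlarged event we bound the conditional mean and variance of $Z_l$.

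The correction (2.6) is affine in $\hat q_1$. Its conditional mean $\bar G$ is therefore obtained by substituting $\bar q_1$. Suppressing indices and arguments, we have
$$\bar G-\frac{\nabla q}q=\frac{\nabla(\bar q_1-q)}{\hat q_0}-\frac{\nabla\hat q_0\,(\bar q_1-q)}{\hat q_0^2}+\frac{q-\hat q_0}{\hat q_0}\Big(\frac{\nabla q}q-\frac{\nabla\hat q_0}{\hat q_0}\Big).$$
By (5.2) and (5.7), the conditional mean of $Z_l$ is
$$O\big(h^2b_1^{\beta-2}+h^2b_0^{2\beta-2}\big).$$
The first term is $o(n^{-1/2})$ by the choice of $\kappa$. The second is $o(n^{-1/2})$ provided that
$$\frac{2\beta-2}{2\beta+D}>\frac{d-4}{2d},\qquad\text{that is,}\qquad2(\beta-2)(d+4)+16>(d-4)D .$$
This holds because $\beta>\beta^*$ means $2(\beta-2)(d+2)>(d-4)(D+2)$.

Finally, $Z_l$ is conditionally a constant plus a sum of $n'$ independent terms, one for each $j'\in J_1$. By (5.1) and (5.7), the contribution of $j'$ to $\hat G_{ij}$ has $L_1(dy)$-norm $O((h/b_1)^2/(n'b_1^d))$. It vanishes unless $X_i$ lies in the $b_1$-cell of $X_{j'}$, and there are $O(Nb_1^d)$ such $i$. Each independent term is thus $O((h/b_1)^2/n')$. The conditional variance of $Z_l$ is
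$$O\big((h/b_1)^4/n'\big)=o(1/n).$$
This proves (5.5), and (5.6) completes the proof. $\square$
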